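\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eqd}{\stackrel{d}{=}}
\newcommand{\Ycl}{\mathcal{Y}}
\newcommand{\eps}{\varepsilon}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}

\title{A Master Theorem for the Span of\\ Randomized Fork-Join Recurrences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove a master theorem for randomized divide-and-conquer algorithms whose recursive calls run partly in sequence and partly in parallel. Their span satisfies $S(z)=b(|z|)+F(S(h_1(z)),\dots,S(h_k(z)))$, where $F$ is a maximum of sums. Earlier cook-book methods treat a single sum or a single maximum. We consider terminating recurrences with a bounded number of independent calls and a monotone, doubling toll $b$. The split must converge at a polynomial rate to a non-degenerate limit in which the relative sizes $V_i$ are below $1$ and some calls can be in sequence.

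We show that there is exactly one $\sigma>0$ for which $Z\eqd F(V_1^\sigma Z_1,\dots,V_k^\sigma Z_k)$ has a solution with mean one and finite moments. On inputs of size $x$ the expected span is
\[ \Theta\Big(x^\sigma\Big(1+\int_1^x b(y)\,y^{-\sigma-1}\,dy\Big)\Big), \]
and the span has an exponential tail on this scale. Outside two explicit cases, replacing each call by its mean gives a strictly smaller exponent. For monotone, non-lattice recurrences on the integers in which the toll is of lower order and $F(V_1^\sigma,\dots,V_k^\sigma)$ can exceed $1$, we also prove that $S/\E S$ converges in distribution to $Z$. The examples include wavefront computations on random quadtrees and a limit law for the longest increasing subsequence of random recursive separable permutations.
\end{abstract}

\section{Introduction}

A divide-and-conquer algorithm pays a toll $b(|z|)$ to break an input $z$ of size $|z|$ into subproblems $h_1(z),\dots,h_k(z)$ and to combine their solutions. If the recursive calls are made one after another, its cost satisfies
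\begin{equation}\label{eq:sum}
W(z)=b(|z|)+\sum_{i=1}^k W(h_i(z)).
\end{equation}
If they all run at once, its \emph{span}, the length of its critical path, satisfies
\begin{equation}\label{eq:max}
S(z)=b(|z|)+\max_{1\le i\le k} S(h_i(z)).
\end{equation}

Many parallel algorithms lie between these extremes. A recursive dynamic program on a square, for instance, starts with the south-west quadrant, then treats the north-west and south-east quadrants together, and ends with the north-east. In general the dependencies among the calls form a partial order on $\{1,\dots,k\}$. We call the function
\[ F(y_1,\dots,y_k)=\max_{\Gamma\text{ a chain}}\ \sum_{i\in\Gamma}y_i \]
a \emph{schedule}, and abbreviate it to $F(y_i)$. The span satisfies the \emph{fork-join recurrence}
\begin{equation}\label{eq:rec}
S(z)=b(|z|)+F_z\big(S(h_1(z)),\dots,S(h_k(z))\big).
\end{equation}

We are interested in the case where the \emph{split} $(F_z,h_1(z),\dots,h_k(z))$ is random. For Equation~\ref{eq:sum} the mean still satisfies a linear recurrence, and the formula of Akra and Bazzi~\cite{AB} has probabilistic counterparts~\cite{BM,Roura}. Karp~\cite{Karp} gave tail bounds. For Equation~\ref{eq:max} the mean satisfies no such recurrence. Tassarotti got around this by bounding the tail directly:

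\begin{thm}[{\cite[Theorem 3]{Tas}}]\label{thm:tas}
Suppose $S(x)=b(x)+\max_iS(h_i(x))$ has bounded depth for each $x$, and $\sum_i g_1(h_i(x))\le g_1(x)$ always holds for a monotone $g_1$. Suppose $\E\max_ih_i(x)\le m(x)\le x$ with $m(x)/x$ non-decreasing, and $v(x)=b(x)+v(m(x))$. If $b$ and $v$ are continuous and $b$ is strictly increasing where it is positive, then for positive integers $j$ and $g_1(x)\ge1$,
\[ \Pr[S(x)>v(x)+j\,b(x)]\le g_1(x)\,(m(x)/x)^j . \]
\end{thm}

The proof is a union bound over the branches of the recursion tree. In Equation~\ref{eq:rec}, however, the critical path runs through a whole subtree, which is selected after all the random choices have been made. Two estimates are easy: bound $F_z$ above by a sum, or bound the span below by replacing each call with its mean. We will see that in general both have the wrong exponent.

In this paper we find the right one. Sizes are real numbers at least $1$ (smaller sizes are rounded up). Equation~\ref{eq:rec} holds when $|z|>d$, and the recursive calls are independent given the split. For constants $c_0\ge1$ and $\delta\in(0,1]$ we assume:
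\begin{description}
\item[(A1)] There is a random schedule $F$ and a random vector $V\in[0,1)^k$, possibly dependent, with $\max_iV_i>0$ almost surely. With positive probability there are two comparable calls $i\ne j$ with $V_i,V_j>0$.
\item[(A2)] If $|z|>d$ then $|h_i(z)|\le|z|$, and the split of $z$ can be coupled with $(F,V)$ so that
\[ \Pr[F_z\ne F]+\sum_i\E\left|\frac{|h_i(z)|}{|z|}-V_i\right|\le c_0|z|^{-\delta}. \]
\item[(A3)] If $|z|\le d$ then $1\le S(z)\le c_0$. For each $x$, the recursion depth is uniformly bounded on inputs of size at most $x$.
\item[(A4)] The toll $b\ge0$ is non-decreasing, and $1+b(2x)\le c_0(1+b(x))$.
\end{description}
The last clause of (A1) excludes the pure maximum, which is the subject of Theorem~\ref{thm:tas}. The split may depend on more than the size of the input, and the total size of the subproblems may exceed $|z|$.

The two easy estimates lead to the exponents $0<\sigma_0\le\tau$ defined by
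\[ \E F(V_i^{\sigma_0})=1,\qquad \E\sum_iV_i^{\tau}=1 . \]
The true exponent is determined by an equation for a distribution. Let $\Ycl$ be the class of non-negative random variables with mean $1$ and all moments finite. Call $(F,V)$ \emph{sequential} if $\{i:V_i>0\}$ is almost surely a chain. Our main results are:

\begin{thm}\label{thm:exponent}
Assume (A1). There is exactly one $\sigma>0$ for which some $Z\in\Ycl$ satisfies
\begin{equation}\label{eq:eigen}
Z\eqd F(V_1^\sigma Z_1,\dots,V_k^\sigma Z_k),
\end{equation}
where the $Z_i$ are copies of $Z$, independent of each other and of $(F,V)$. If $(F,V)$ is sequential then $\sigma_0=\sigma=\tau$. Otherwise $\sigma_0\le\sigma<\tau$, and $\sigma=\sigma_0$ if and only if $F(V_i^{\sigma_0})=1$ almost surely.
\end{thm}

\begin{thm}\label{thm:master}
Assume (A1)--(A4), and let
\[ u(x)=x^\sigma\left(1+\int_1^x\frac{b(y)}{y^{\sigma+1}}\,dy\right). \]
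There are constants $c,C>0$ such that for every input $z$ and every $t>0$,
\[ c\,u(|z|)\le\E S(z)\le C\,u(|z|)\qquad\text{and}\qquad \Pr[S(z)>t\,u(|z|)]\le 2e^{-ct}. \]
\end{thm}

\begin{thm}\label{thm:limit}
Assume (A1)--(A4), and let the inputs be the positive integers, with $|n|=n$. Suppose that $S(n)$ is stochastically non-decreasing in $n$, that $b(x)=o(u(x))$, and that $\Pr[F(V_i^\sigma)>1]>0$. Suppose also that there is no $a\in(0,1)$ such that every non-zero $V_i$ is almost surely an integer power of $a$. Then the law of the solution $Z\in\Ycl$ of Equation~\ref{eq:eigen} is unique, and
\[ S(n)/\E S(n)\longrightarrow Z \]
in distribution and with all moments. If moreover $\int_1^\infty b(y)y^{-\sigma-1}dy<\infty$, then $\E S(n)\sim cn^\sigma$ for a constant $c>0$.
\end{thm}

For $b(x)=x^\beta$, Theorem~\ref{thm:master} gives the three familiar cases $\Theta(x^\sigma)$, $\Theta(x^\sigma\log x)$ and $\Theta(x^\beta)$, according as $\beta$ is below, at or above $\sigma$. We have no closed form for $\sigma$ in general. It can be bounded on either side by guessing a distribution and checking one step of the recurrence, and the best guess gives $\sigma$ exactly (Theorem~\ref{thm:test}). The limit $Z$ in Theorem~\ref{thm:limit} is unbounded. In that setting, unlike for quicksort, no constant multiple of the mean bounds the span with probability tending to one.

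We first recall a family of statistics of a distribution that, unlike the mean alone, can be passed through a schedule (\S\ref{sec:avg}). We use it to prove a comparison principle for approximate solutions of fork-join recurrences (\S\ref{sec:comp}). From this we derive Theorem~\ref{thm:exponent} (\S\ref{sec:exp}), a version of Theorem~\ref{thm:master} with random tolls (\S\ref{sec:span}), and Theorem~\ref{thm:limit} (\S\ref{sec:limit}). Examples (\S\ref{sec:ex}) and related work (\S\ref{sec:concl}) follow.

\section{Tail Averages}\label{sec:avg}

Every schedule is monotone, positively homogeneous and subadditive, hence convex. It also satisfies $\max_iy_i\le F(y_i)\le\sum_iy_i$ and $|F(y_i)-F(y_i')|\le\sum_i|y_i-y_i'|$. Throughout, $C$ denotes a constant that may change from line to line, and families of distributions are measurable in their index.

Let $U$ be uniform on $(0,1)$. For an integrable $Y\ge0$, let $Y^*$ be the non-increasing function on $(0,1)$ with $Y^*(U)\eqd Y$. For $\alpha\in(0,1]$ put
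\[ A_\alpha Y=\frac1\alpha\int_0^\alpha Y^*(s)\,ds , \]
the average of $Y$ over its worst $\alpha$-fraction of outcomes. These numbers determine the law of $Y$. Write $X\preceq Y$ if $A_\alpha X\le A_\alpha Y$ for all $\alpha$. This is the increasing convex order, and the following facts are standard (see \cite[Chapters 3 and 4]{SS}).

\begin{description}
\item[(T1)] $\alpha A_\alpha Y=\max\{\E[\chi Y]:0\le\chi\le1,\ \E\chi=\alpha\}$. One maximizer is a function of $Y$ that equals $1$ on $\{Y>y\}$ whenever $\Pr[Y>y]\le\alpha$. Hence $A_\alpha$ is monotone, positively homogeneous and subadditive, and commutes with adding constants. Also $\E Y=A_1Y\le A_\alpha Y$ and $|A_\alpha X-A_\alpha Y|\le\alpha^{-1/q}\|X-Y\|_q$ for $q\ge1$.
\item[(T2)] $X\preceq Y$ if and only if $\E\phi(X)\le\E\phi(Y)$ for all convex non-decreasing $\phi$. Hence $\preceq$ is preserved by mixtures. Replacing one argument at a time shows that $F(X_i)\preceq F(Y_i)$ for a fixed schedule $F$ whenever the $X_i$ are independent, the $Y_i$ are independent, and $X_i\preceq Y_i$.
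\item[(T3)] The variable $X\oplus Y=X^*(U)+Y^*(U)$ satisfies $A_\alpha(X\oplus Y)=A_\alpha X+A_\alpha Y$.
\item[(T4)] If $X\preceq Y$, there is a coupling with $\E[Y\mid X]\ge X$~\cite{Str}. It can be chosen measurably in a parameter~\cite{LV}.
\end{description}
By (T1), if $Y\in L^q$ and $q>p\ge1$, then for every $\eps>0$ there is a $C_\eps$ such that
\begin{equation}\label{eq:small}
A_\alpha Y\le C_\eps+\eps\,\alpha^{-1/p}\qquad\text{for all }\alpha .
\end{equation}

\section{A Comparison Principle}\label{sec:comp}

We assume (A1) from now on, and begin by solving Equation~\ref{eq:eigen}.

\begin{lemma}\label{lem:exist}
Equation~\ref{eq:eigen} has a solution with $\sigma>0$ and $Z\in\Ycl$. Every such solution has $\sigma_0\le\sigma\le\tau$ and $Z>0$ almost surely. If $\Pr[F(V_i^\sigma)\ne1]>0$ then $\operatorname{ess\,inf}Z=0$. If $\Pr[F(V_i^\sigma)>1]>0$ then $Z$ is unbounded.
\end{lemma}

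\begin{proof}
Let $Y\in\Ycl$ have independent copies $Y_i$. The function $s\mapsto\E F(V_i^sY_i)$ is continuous and strictly decreasing on $(0,\infty)$. By Jensen's inequality it lies between $\E F(V_i^s)$ and $\E\sum_iV_i^s$. By (A1), both bounds exceed $1$ for small $s$ and tend to $0$ as $s\to\infty$. So $\sigma_0$ and $\tau$ are well defined, and $\E F(V_i^sY_i)=1$ for exactly one $s=s(Y)$, which lies in $[\sigma_0,\tau]$. Let $\Phi$ send the law of $Y$ to the law of $F(V_i^{s(Y)}Y_i)$.

Let $q>\tau/\sigma_0$ be an integer, so that $\rho_q=\E\sum_iV_i^{q\sigma_0}<1$. If $\E Y^q\le M$, then $\E Y^a\le M^{(a-1)/(q-1)}$ for $1\le a\le q$ by H\"older's inequality. Expanding the power and separating the pure terms from the mixed ones gives
\[ \E\Big(\sum_iV_i^{\sigma_0}Y_i\Big)^q\le\rho_qM+k^qM^{(q-2)/(q-1)} . \]
Choose $M=M_q\ge1$ so large that the right side is at most $M_q$. Consider the laws of mean $1$ whose $q$th moment is at most $M_q$ for all such $q$. They form a non-empty, convex, weakly compact set, which $\Phi$ maps into itself. On this set, weak convergence implies convergence of $Y^*$ in $L^1$, hence uniform convergence of $s\mapsto\E F(V_i^sY_i)$, and hence convergence of $s(Y)$. So $\Phi$ is continuous, and the Schauder--Tychonoff theorem gives a fixed point.

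Now take any solution. Then $\sigma=s(Z)\in[\sigma_0,\tau]$. The number $\pi=\Pr[Z=0]<1$ satisfies $\pi=\E\pi^N$, where $N$ counts the non-zero $V_i$. Since $N\ge1$ and $\Pr[N\ge2]>0$, we get $\pi=0$.

We have $\E F(V_i^\sigma)\le1$. So if $F(V_i^\sigma)$ is not almost surely $1$, there is a $\theta<1$ such that $F(V_i^\sigma)\le\theta$ with positive probability. Equation~\ref{eq:eigen} then gives $\operatorname{ess\,inf}Z\le\theta\operatorname{ess\,inf}Z$. Likewise, if $F(V_i^\sigma)\ge\theta>1$ with positive probability, then $\operatorname{ess\,sup}Z\ge\theta\operatorname{ess\,sup}Z$.
\end{proof}

Fix any such solution $(\sigma,Z)$. A \emph{system} is a set of inputs with sizes and splits satisfying (A2); it need not terminate. A \emph{family} $X$ assigns an integrable non-negative random variable $X(z)$ to each input. Put
\[ TX(z)=F_z\big(X(h_1(z)),\dots,X(h_k(z))\big),\qquad \Delta_\alpha X(z)=A_\alpha X(z)-A_\alpha TX(z), \]
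where the arguments of $F_z$ are independent given the split. We call $\Delta_\alpha X$ the \emph{defect} of $X$. Equation~\ref{eq:rec} says that $S$ has defect $b$.

Fix $p>\tau/\sigma$, so that $p>1$, and let
\[ w(\alpha)=\alpha^{-1/p},\qquad \delta'=\delta\min(\sigma,1)/p . \]
Fix $\gamma$ and $\kappa$ with $\max(\tau/p,\ \sigma-\delta')<\gamma<\sigma<\kappa$. A \emph{gauge} is a positive function $g$ on $[1,\infty)$ such that $g(x)/x^\gamma$ is non-decreasing and $g(x)/x^\kappa$ is non-increasing. We extend it by $g(y)=g(1)y^\kappa$ for $y<1$, and set
\[ G(x)=x^\sigma\int_0^xg(y)\,y^{-\sigma-1}\,dy . \]
The two monotonicity conditions give, with $C$ independent of $g$,
\begin{equation}\label{eq:G}
G(x)\ge\frac{g(x)}{\kappa-\sigma}\quad(x>0),\qquad G(x)\le Cx^{\sigma-\gamma}g(x)\quad(x\ge1).
\end{equation}
In particular $xG'(x)=\sigma G(x)+g(x)\le\kappa G(x)$. Moreover $G(x)x^{-\delta'}/g(x)\to0$ as $x\to\infty$, uniformly in $g$.

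The next lemma lets us exchange the actual split for its limit. We write $h_i$ for $h_i(z)$.

\begin{lemma}\label{lem:round}
Let $M\ge0$ be locally absolutely continuous on $[0,\infty)$, with $M(y)/y^\sigma$ non-decreasing and $yM'(y)\le\kappa'M(y)$. If $x=|z|>d$, then
\[ \big|A_\alpha F_z(M(|h_i|)Z_i)-A_\alpha F(M(V_ix)Z_i)\big|\le C\,M(x)\,x^{-\delta'}w(\alpha), \]
where $C$ depends on $M$ only through $\kappa'$.
\end{lemma}

\begin{proof}
For $y\le x$ we have $0\le M'(y)\le\kappa'M(x)y^{\sigma-1}/x^\sigma$. Hence $|M(vx)-M(v'x)|\le CM(x)|v-v'|^{\min(\sigma,1)}$ for $v,v'\in[0,1]$. Under the coupling in (A2), Jensen's inequality gives $\|M(|h_i|)-M(V_ix)\|_p\le CM(x)x^{-\delta'}$. The two variables in the statement differ by at most
\[ \sum_i\Big(M(x)\mathbf 1_{F_z\ne F}+\big|M(|h_i|)-M(V_ix)\big|\Big)Z_i . \]
The $Z_i$ are independent of the splits, so this has $L^p$ norm at most $CM(x)x^{-\delta'}$. Now apply (T1).
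\end{proof}

The key step is to construct a family whose defect is positive at every level $\alpha$. It has two parts. A multiple of $Z$ gains in the bulk of the distribution, and a heavy-tailed term gains in the far tail.

\begin{lemma}\label{lem:barrier}
There are constants $K$ and $x_0>d$, depending only on $(F,V)$, $(\sigma,Z)$ and $c_0,\delta,d,p,\gamma,\kappa$, such that for every system and every gauge $g$ there is a family $H$ with the following properties. Writing $x=|z|$,
\[ g(x)w(\alpha)\le A_\alpha H(z)\le K\big(G(x)A_\alpha Z+g(x)w(\alpha)\big)\quad\text{for all }z, \]
and $\Delta_\alpha H(z)\ge g(x)w(\alpha)$ whenever $x\ge x_0$.
\end{lemma}

\begin{proof}
Let $R=(1-1/p)U^{-1/p}$, so that $A_\alpha R=w(\alpha)$. Put $H_0(z)=K_0G(x)Z\oplus g(x)R$, with $K_0$ to be chosen. Let $W_i=(|h_i|/x)^\gamma\le1$. Since $g(|h_i|)\le W_ig(x)$,
\begin{equation}\label{eq:two}
A_\alpha TH_0(z)\le K_0\,A_\alpha F_z(G(|h_i|)Z_i)+g(x)\,A_\alpha\sum_iW_iR_i ,
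\end{equation}
where the $R_i$ are independent copies of $R$, independent of the split.

Consider the second term. Since $\gamma p>\tau$, assumption (A2) gives a $\rho<1$ with $\E\sum_iW_i^p\le\rho$ for all large $x$. Define $c>0$ by $\rho^{1/p}=1-4c$. By the union bound, $\max_iW_iR_i$ is stochastically smaller than $\rho^{1/p}R$. If $R'$ is the second largest of the $R_i$, then $\sum_iW_iR_i\le\max_iW_iR_i+kR'$. Also $\Pr[R'>t]\le k^2t^{-2p}$, so Equation~\ref{eq:small} applies to $kR'$. Thus for a constant $K_1>0$,
\[ A_\alpha\sum_iW_iR_i\le K_1+(1-3c)\,w(\alpha). \]

For the first term, $g(y)\ge g(x)(y/x)^\kappa$ for $y\le x$ implies
\[ v^\sigma G(x)-G(vx)\ge v^\sigma g(x)\,\frac{1-v^{\kappa-\sigma}}{\kappa-\sigma}\qquad(0\le v\le1). \]
Let $\xi=(1-\max_iV_i^{\kappa-\sigma})/(\kappa-\sigma)$ and $Z'=F(V_i^\sigma Z_i)\eqd Z$. By homogeneity,
\[ F(G(V_ix)Z_i)\le\big(G(x)-g(x)\xi\big)Z'. \]
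Let $\ell(\alpha)=\min\{\E[\chi\xi Z']:0\le\chi\le1,\ \E\chi=\alpha\}$. This function is non-decreasing, and it is positive because $\xi Z'>0$ almost surely. By (T1), Lemma~\ref{lem:round} and Equation~\ref{eq:G},
\[ A_\alpha F_z(G(|h_i|)Z_i)\le G(x)A_\alpha Z-g(x)\ell(\alpha)+o(1)\,g(x)w(\alpha), \]
where $o(1)$ tends to $0$ as $x\to\infty$, uniformly in $g$ and $\alpha$. Substituting in Equation~\ref{eq:two} gives
\[ \Delta_\alpha H_0(z)\ge g(x)\big(K_0\ell(\alpha)-K_1+3c\,w(\alpha)-K_0\,o(1)\,w(\alpha)\big). \]
Choose $\alpha_0$ with $c\,w(\alpha_0)\ge K_1$, and let $K_0=K_1/\ell(\alpha_0)$. Then $K_0\ell(\alpha)+c\,w(\alpha)\ge K_1$ for every $\alpha$. Finally choose $x_0$ so large that the estimates above hold and $K_0\,o(1)\le c$ for $x\ge x_0$. The family $H=H_0/c$ has the required properties.
\end{proof}

\begin{thm}\label{thm:comp}
Let $g$ be a gauge. Let $X$ and $Y$ be families whose $L^p$ norms are bounded on inputs of bounded size. Suppose that each input $z$ satisfies one of the following:
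\begin{enumerate}
\item[(a)] $A_\alpha X(z)\le A_\alpha Y(z)+g(|z|)w(\alpha)$ for all $\alpha$;
\item[(b)] $|z|\ge x_0$, and $\Delta_\alpha X(z)\le\Delta_\alpha Y(z)+g(|z|)w(\alpha)$ for all $\alpha$.
\end{enumerate}
Then for all $z$ and $\alpha$,
\[ A_\alpha X(z)\le A_\alpha Y(z)+K\big(G(|z|)A_\alpha Z+g(|z|)w(\alpha)\big). \]
\end{thm}

\begin{proof}
Fix $x$ and consider only inputs of size at most $x$. Let $\Lambda$ be the least number in $[1,\infty)$ such that $A_\alpha X(z)\le A_\alpha Y(z)+\Lambda A_\alpha H(z)$ for all these inputs and all $\alpha$. It exists because $A_\alpha H(z)\ge g(1)w(\alpha)$. By (T3), $X(z)\preceq Y(z)\oplus\Lambda H(z)$. By (T2) and the subadditivity of $F_z$ and $A_\alpha$,
\[ A_\alpha TX(z)\le A_\alpha TY(z)+\Lambda A_\alpha TH(z). \]
In case (b) it follows that
\[ A_\alpha X(z)-A_\alpha Y(z)\le\Lambda A_\alpha TH(z)+g(|z|)w(\alpha)\le\Lambda A_\alpha H(z)-(\Lambda-1)g(|z|)w(\alpha). \]
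The final bound also holds in case (a), since $A_\alpha H(z)\ge g(|z|)w(\alpha)$. By Equation~\ref{eq:G} there is a $C_x\ge1$ with $A_\alpha H(z)\le C_x\,g(|z|)w(\alpha)$ for $|z|\le x$. So $\Lambda$ can be replaced by $\Lambda-(\Lambda-1)/C_x$, and minimality forces $\Lambda=1$.
\end{proof}

We will often use the gauge $g(x)=\eps x^\gamma$. The conclusion then reads
\begin{equation}\label{eq:power}
A_\alpha X(z)\le A_\alpha Y(z)+\eps K'\big(|z|^\sigma A_\alpha Z+|z|^\gamma w(\alpha)\big),
\end{equation}
with $K'$ independent of $\eps$.

\section{The Span Exponent}\label{sec:exp}

The \emph{ideal system} has the real numbers $x\ge0$ as inputs. The input $x$ has size $\max(x,1)$, schedule $F$ and subproblems $V_ix$. This system satisfies (A2) with $d=1$ and $c_0=k$, and in it the family $x^\sigma Z$ has defect zero. It yields a test for the exponent, analogous to the Collatz--Wielandt formula for a Perron eigenvalue.

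\begin{thm}\label{thm:test}
Assume (A1). Let $s>0$, and let $Y\in\Ycl$ have independent copies $Y_i$. If $F(V_i^sY_i)\preceq Y$ then $\sigma\le s$. If $Y\preceq F(V_i^sY_i)$ then $s\le\sigma$.
\end{thm}

\begin{proof}
In the second case $x^sY$ has non-positive defect. Comparing it with the zero family, using the gauge $Cx^\gamma$, gives $x^s\le Cx^\sigma$ for $x\ge1$.

In the first case $x^sY$ has non-negative defect. Suppose $s<\sigma$, and let $\eps=1/(4K')$. By Equation~\ref{eq:small} and $A_\alpha Y\ge1$, there is a $C$ with $x^\sigma A_\alpha Z\le Cx^sA_\alpha Y+\eps w(\alpha)$ for $x<x_0$. Equation~\ref{eq:power} at $\alpha=1$ then gives $x^\sigma\le Cx^s+x^\sigma/2$ for all $x\ge1$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exponent}]
Lemma~\ref{lem:exist} gives existence, and Theorem~\ref{thm:test} gives uniqueness of $\sigma$. In the sequential case $\sigma_0=\tau$. Suppose $(F,V)$ is not sequential. Since $Z>0$, we have $1=\E F(V_i^\sigma Z_i)<\E\sum_iV_i^\sigma$, so $\sigma<\tau$. If $F(V_i^{\sigma_0})=1$ almost surely, then $Z=1$ is a solution and $\sigma=\sigma_0$.

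Finally, suppose that $\sigma=\sigma_0$ but $F(V_i^{\sigma})$ is not almost surely $1$. Let $\Gamma$ be a chain attaining $F(V_i^\sigma)$, chosen as a function of $(F,V)$. Then $\sum_{i\in\Gamma}V_i^\sigma Z_i\le F(V_i^\sigma Z_i)$. Both sides have mean $1$, so they are equal almost surely. With positive probability some $j\notin\Gamma$ has $V_j>0$. Given such a split, Lemma~\ref{lem:exist} shows that with positive probability $Z_j\ge1$ and $Z_i<V_j^\sigma/k$ for all $i\ne j$. The inequality is then strict, a contradiction.
\end{proof}

\section{Span Recurrences}\label{sec:span}

We prove Theorem~\ref{thm:master} in a form that also allows the toll to be random.

\begin{thm}\label{thm:general}
Assume (A1)--(A4). Replace the toll in Equation~\ref{eq:rec} by a random variable $B(z)$, drawn together with the split, such that
\[ B(z)\ge b(|z|)\qquad\text{and}\qquad\|B(z)\|_p\le c_0(1+b(|z|)) \]
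for some $p>\tau/\sigma$. Then $\E S(z)=\Theta(u(|z|))$, uniformly in $z$. If $B(z)\le c_0(1+b(|z|))$ almost surely, there is also a $\lambda>0$ with $\E\exp(\lambda S(z)/u(|z|))\le2$ for all $z$.
\end{thm}

\begin{proof}
We first fit a gauge to the toll. By (A4), we can take $\kappa$ so large that $1+b(y)\le C(y/x)^\kappa(1+b(x))$ for $y\ge x\ge1$. Let
\[ g(x)=\sup_{y\ge1}\ (1+b(y))\min\{(x/y)^\gamma,(x/y)^\kappa\}. \]
This is a gauge with $g\ge1+b$, so $u\le CG$. Conversely, the choice of $\kappa$ and the monotonicity of $b$ give
\[ g(x)\le Cx^\gamma\sup_{1\le y\le x}\frac{1+b(y)}{y^\gamma}\le Cx^\gamma\int_1^{2x}\frac{1+b(t)}{t^{\gamma+1}}\,dt . \]
Exchanging the order of integration and then using (A4),
\[ \int_1^x\frac{g(y)}{y^{\sigma+1}}\,dy\le C\int_1^{2x}\frac{1+b(t)}{t^{\sigma+1}}\,dt\le C\,\frac{u(x)}{x^\sigma}. \]
Thus $G=\Theta(u)$, and $1+b\le g\le Cu$, on $[1,\infty)$.

\emph{Upper bound.} By (A3), $\|S(z)\|_p$ is bounded on inputs of bounded size. Write $x=|z|$. By (T1),
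\[ b(x)\le\Delta_\alpha S(z)\le A_\alpha B(z)\le c_0\,g(x)w(\alpha). \]
Theorem~\ref{thm:comp}, with $X=S$, $Y=0$ and the gauge $Cg$, gives
\begin{equation}\label{eq:upper}
A_\alpha S(z)\le C\,u(x)\,w(\alpha).
\end{equation}
The case $\alpha=1$ is the upper bound on the mean.

\emph{Lower bound.} Let $X(z)=u(|z|)Z$, and extend $u$ by $u(y)=y^\sigma$ for $y<1$. Since $b$ is non-decreasing, $v^\sigma u(x)-u(vx)\le b(x)/\sigma$ for $v\in[0,1]$. Therefore
\[ u(x)F(V_i^\sigma Z_i)\le F(u(V_ix)Z_i)+\frac{b(x)}\sigma\sum_iZ_i . \]
Lemma~\ref{lem:round} applies to $u$, because $yu'(y)=\sigma u(y)+b(y)\le Cu(y)$ for almost every $y>1$. Hence
\[ \Delta_\alpha X(z)\le\frac k\sigma\,b(x)A_\alpha Z+o(1)\,g(x)w(\alpha). \]
Let $\eps>0$. By Equation~\ref{eq:small}, there are $x_1\ge x_0$ and $L$ such that $\Delta_\alpha X(z)\le Lb(x)+\eps g(x)w(\alpha)$ for $x\ge x_1$. After enlarging $L$, we also have $A_\alpha X(z)\le L+\eps g(x)w(\alpha)$ for $x<x_1$. Now $S\ge1$ by (A3), and $\Delta_\alpha S\ge b$. So Theorem~\ref{thm:comp} applies with $Y=LS$ and the gauge $\eps g$. At $\alpha=1$ it gives
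\[ u(x)\le L\,\E S(z)+\eps C\,u(x), \]
where $C$ does not depend on $\eps$. Take $\eps=1/(2C)$.

\emph{Tail bound.} For bounded tolls, Equation~\ref{eq:upper} holds for every large $p$. So each moment of $Y(z)=S(z)/u(|z|)$ is bounded uniformly in $z$. Since $u(y)/y^\sigma$ is non-decreasing, there is a constant $y_0$ with
\[ Y(z)\le y_0+\sum_iW_iY(h_i),\qquad W_i=(|h_i|/x)^\sigma . \]
Choose an integer $q\ge2$ and $x_2>d$ so that $\E\sum_iW_i^q\le1/4$ for $x\ge x_2$. Write $e^y=\psi(y)+\phi(y)$, where $\psi(y)=\sum_{j<q}y^j/j!$. Note that $\phi(vy)\le v^q\phi(y)$ for $v\in[0,1]$ and $y\ge0$.

We claim that for small $\lambda$, $\E\phi(\lambda Y(z))\le\lambda$ for all $z$. For $x<x_2$ the variables $Y(z)$ are uniformly bounded, so the left side is $O(\lambda^2)$. For the other inputs we use induction on the maximum recursion depth. Put $a_0=\lambda y_0$ and $a_i=\lambda W_iY(h_i)$. Expanding $\prod_i(\psi(a_i)+\phi(a_i))$ gives
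\[ \phi\Big(\sum_{i=0}^ka_i\Big)\le\Big[\prod_{i=0}^k\psi(a_i)-\psi\Big(\sum_{i=0}^ka_i\Big)\Big]+\sum_{j=0}^k\phi(a_j)\prod_{i\ne j}e^{a_i}. \]
The bracket is a polynomial with no terms of degree below $q$, so its mean is $O(\lambda^2)$ by the moment bounds. Also $\phi(a_0)=O(\lambda^2)$. Given the split, the $a_i$ are independent. By the induction hypothesis and the moment bounds, $e^{a_i}$ has conditional mean at most $1+C\lambda$, and $\phi(a_j)$ has conditional mean at most $\lambda W_j^q$ for $j\ge1$. So
\[ \E\phi(\lambda Y(z))\le C\lambda^2+(1+C\lambda)^k\lambda/4 . \]
The constants do not depend on $z$, so this is at most $\lambda$ for small $\lambda$, proving the claim. Finally $\E e^{\lambda Y(z)}\le1+C\lambda\le2$ for small $\lambda$.
\end{proof}

Theorem~\ref{thm:master} follows by Markov's inequality.

\section{Limit Laws}\label{sec:limit}

In this section we assume the hypotheses of Theorem~\ref{thm:limit}. By Lemma~\ref{lem:exist}, $Z$ is positive and takes arbitrarily small and arbitrarily large values. The plan is to show that every subsequential limit of the rescaled span solves the toll-free recurrence in the ideal system, and then to classify these solutions.

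A \emph{profile} is a family $X(x)$, $x\ge0$, that is stochastically non-decreasing and left-continuous in $x$, has $\|X(x)\|_q\le C_qx^\sigma$ for every $q\ge1$, and satisfies
\begin{equation}\label{eq:profile}
X(x)\eqd F\big(X(V_1x),\dots,X(V_kx)\big),
\end{equation}
with arguments independent given $(F,V)$. Thus a profile has defect zero. If $X$ is a profile, so is $x\mapsto X(ax)/a^\sigma$ for any $a>0$.

\begin{lemma}\label{lem:compact}
Let $X_j$ be stochastically non-decreasing families on $[0,\infty)$ with $\limsup_j\|X_j(x)\|_q\le C_qx^\sigma$ for all $x>0$ and all $q$. Along a subsequence there is a non-decreasing, left-continuous limit $X$ such that, whenever $x_j\to x$ and $\alpha_j\to\alpha>0$:
\begin{enumerate}
\item[(i)] $X_j(x_j)^*\to X(x)^*$ in every $L^q$, unless $x$ is one of the countably many jumps of $X$, all of which are positive;
\item[(ii)] $\liminf_jA_{\alpha_j}X_j(x_j)\ge A_\alpha X(x)$.
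\end{enumerate}
The limit is a profile if each $X_j$ is a profile. It is also a profile if $X_j(x)=S(\lceil n_jx\rceil)/u(n_j)$, where $n_j\to\infty$ and $S(0)=0$.
\end{lemma}

\begin{proof}
Pass to a subsequence along which $X_j(y)$ converges in distribution for every positive rational $y$. By the moment bounds, the functions $X_j(y)^*$ converge in every $L^q$. Let $X(x)^*$ be the supremum of their limits over $y<x$, and let $X(0)=0$. Then $\|X(x)\|_q\le C_qx^\sigma$, and the jumps of $X$ are those of the monotone function $\E X(x)$. Bounding $x_j$ by rationals on both sides gives (i), and bounding it from below gives (ii).

For all but countably many $x$, the point $x$ is not a jump and almost surely no $V_ix$ is a jump. If the $X_j$ are profiles, (i) lets us pass to the limit in Equation~\ref{eq:profile} at such $x$. Left-continuity extends the equation to all $x$.

In the last case, $b=o(u)$ gives $yu'(y)/u(y)\to\sigma$, so $u(n_jx)/u(n_j)\to x^\sigma$. The moment hypothesis then follows from Theorem~\ref{thm:master}. For $n=\lceil n_jx\rceil$ we have $b(n)/u(n_j)\to0$, and $(F_n,h_i(n)/n_j)\to(F,V_ix)$ in distribution by (A2). Realizing this convergence almost surely, we pass to the limit in Equation~\ref{eq:rec} in the same way.
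\end{proof}

If the limit is continuous, (i) implies that $X_j(x)^*\to X(x)^*$ in $L^p$, uniformly for $x$ in bounded intervals.

Next we show that any excess of a profile over a multiple of $x^\sigma Z$ spreads to all large sizes and all levels $\alpha$.

\begin{lemma}\label{lem:strict}
Let $X$ be a profile and $r\ge0$, with $rx^\sigma Z\preceq X(x)$ for all $x$. If $\E X(x)>rx^\sigma$ for some $x$, then there is an $x_1$ such that $A_\alpha X(x)>rx^\sigma A_\alpha Z$ for all $x\ge x_1$ and all $\alpha$.
\end{lemma}

\begin{proof}
By (T4), couple $X(x)$ with $Z$ so that
\begin{equation}\label{eq:couple}
\E[X(x)\mid Z]=rx^\sigma Z+D_x(Z),\qquad D_x\ge0 .
\end{equation}
Let $O=\{x:\E X(x)>rx^\sigma\}$, which is the set where $\E D_x(Z)>0$. It is non-empty, and it is open because $\E X(x)$ is non-decreasing and left-continuous.

Given $(F,V)$, draw independent pairs $(X_i,Z_i)$ from the couplings at the points $V_ix$. The $Z_i$ are then independent of each other and of $(F,V)$. Let $\Gamma$ be a chain attaining $Z'=F(V_i^\sigma Z_i)$, chosen as a function of $(F,V,Z_1,\dots,Z_k)$. Let $\chi$ be the maximizer for $Z'$ in (T1). Since $X(x)\eqd F(X_i)\ge\sum_{i\in\Gamma}X_i$, testing against $\chi$ gives
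\begin{equation}\label{eq:gain}
\alpha A_\alpha X(x)\ge\alpha\,rx^\sigma A_\alpha Z+\E\Big[\chi\sum_{i\in\Gamma}D_{V_ix}(Z_i)\Big].
\end{equation}

Suppose $\Pr[V_ix\in O]>0$ for some $i$. Given such a split, with positive probability $D_{V_ix}(Z_i)>0$ and $\sum_{l\ne i}V_l^\sigma Z_l<V_i^\sigma Z_i$. The second condition forces $i\in\Gamma$. So Equation~\ref{eq:gain} with $\alpha=1$ shows that $x\in O$.

Let $\Sigma$ be the union over $i$ of the supports of $-\log V_i$ on $\{V_i>0\}$. We have just shown that $\log O+\Sigma\subseteq\log O$. By hypothesis $\Sigma$ lies in no lattice. Hence for each $\eps>0$, the finite sums of its elements meet every interval of length $\eps$ that is far enough to the right~\cite[\S V.4a]{Feller}. As $\log O$ contains an interval, $O$ contains a half-line $[x_2,\infty)$.

By (A1) there are $i\ne j$ and $v>0$ such that, with positive probability, $i$ and $j$ are comparable and $V_i,V_j\ge v$. Let $x\ge x_1=x_2/v$, and choose $y$ with $\Pr[Z>y]\le\alpha$. Given such a split, with positive probability
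\[ D_{V_ix}(Z_i)>0,\qquad V_j^\sigma Z_j>y,\qquad \sum_{l\ne i,j}V_l^\sigma Z_l<V_i^\sigma Z_i . \]
Then $Z'>y$, so $\chi=1$. Also the chain $\{i,j\}$ has a larger sum than any chain omitting $i$, so $i\in\Gamma$. The last term of Equation~\ref{eq:gain} is therefore positive.
\end{proof}

\begin{lemma}\label{lem:liouville}
Every profile has the form $X(x)\eqd rx^\sigma Z$ for a constant $r\ge0$.
\end{lemma}

\begin{proof}
Let $r$ be the largest number such that $rx^\sigma Z\preceq X(x)$ for all $x$. By Lemma~\ref{lem:compact}, choose $a_j\to0$ so that the profiles $X_j(x)=X(a_jx)/a_j^\sigma$ converge to a profile $\tilde X$. The $X_j$ and $\tilde X$ also dominate $rx^\sigma Z$.

\emph{Step 1: $\E\tilde X(x)=rx^\sigma$ for all $x$.} Suppose not. Let $x_0$ and $K'$ be the constants for the ideal system, and let $\eta=1/(2K')$. Choose $\theta\in(0,1)$ and $\alpha_0>0$ such that
\[ x^\sigma A_\alpha Z\le\eta\,w(\alpha)\qquad\text{if }x\le\theta,\text{ or if }x\le x_0\text{ and }\alpha\le\alpha_0 . \]
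Lemma~\ref{lem:strict} applies to $\tilde X$. After multiplying all the $a_j$ by one constant, we may assume that it holds with $x_1=\theta$. By Lemma~\ref{lem:compact}(ii) and compactness, there is an $\eps>0$ such that for all large $j$,
\[ A_\alpha X_j(x)\ge(r+\eps)x^\sigma A_\alpha Z\qquad\text{for }(x,\alpha)\in[\theta,x_0]\times[\alpha_0,1]. \]
Hence $(r+\eps)x^\sigma A_\alpha Z\le A_\alpha X_j(x)+\eps\eta\,w(\alpha)$ for all $x\le x_0$ and all $\alpha$. Both $(r+\eps)x^\sigma Z$ and $X_j$ have defect zero, so Equation~\ref{eq:power} gives
\[ (r+\eps/2)\,x^\sigma A_\alpha Z\le A_\alpha X_j(x)+(\eps/2)\,x^\gamma w(\alpha)\qquad(x\ge1). \]
Put $x=y/a_j$, multiply by $a_j^\sigma$, and let $j\to\infty$. Since $\gamma<\sigma$, we obtain $(r+\eps/2)y^\sigma Z\preceq X(y)$ for all $y$. This contradicts the choice of $r$.

\emph{Step 2: $\tilde X(x)\eqd rx^\sigma Z$.} By Step 1, the couplings in Equation~\ref{eq:couple} for $\tilde X$ have $D_x=0$. Unfold the ideal recursion to depth $m$, and let $L_v$ be the product of the ratios on the path to a node $v$ at that depth. Given the splits, draw independent pairs $(X_v,Z_v)$ from the couplings at the points $L_vx$. Applying the nested schedules to the $X_v$ gives $X'\eqd\tilde X(x)$. Applying them to the $L_v^\sigma Z_v$ gives $Z'\eqd Z$. Each of these is a maximum of sums over the same collection of sets of nodes.

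Let $\mathcal G$ be generated by the splits and the $Z_v$, and let $\Gamma$ be a $\mathcal G$-measurable set of nodes attaining $Z'$. Then $\sum_{v\in\Gamma}X_v\le X'$, and the left side has conditional mean $rx^\sigma Z'$ given $\mathcal G$. The two sides have the same expectation, so they are equal almost surely. The $X_v$ are independent given $\mathcal G$. So for $q>\max(2,\tau/\sigma)$,
\[ \E(X'-rx^\sigma Z')^2\le\E\sum_{v\in\Gamma}X_v^2\le\E\big[X'\max_vX_v\big]\le\|X'\|_2\Big(\E\sum_vX_v^q\Big)^{1/q}\le Cx^{2\sigma}\Big(\E\sum_iV_i^{\sigma q}\Big)^{m/q}. \]
This tends to $0$ as $m\to\infty$.

\emph{Step 3: $X=\tilde X$.} The limit $\tilde X$ is continuous. So there are positive $\eps_j\to0$ with $|A_\alpha X_j(x)-rx^\sigma A_\alpha Z|\le\eps_jw(\alpha)$ for $x\le x_0$. Applying Equation~\ref{eq:power} in both directions bounds this difference by $C\eps_jx^\sigma w(\alpha)$ for all $x\ge1$. Putting $x=y/a_j$ and letting $j\to\infty$ gives $A_\alpha X(y)=ry^\sigma A_\alpha Z$.
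\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
By Lemmas~\ref{lem:compact} and~\ref{lem:liouville}, every sequence of integers tending to infinity has a subsequence along which $S(n_j)/u(n_j)\to rZ$, in distribution and with all moments. Theorem~\ref{thm:master} gives $r>0$. Hence $S(n)/\E S(n)\to Z$. We fixed an arbitrary solution $Z\in\Ycl$, so its law is unique.

Now suppose $\int_1^\infty b(y)y^{-\sigma-1}dy<\infty$. Then $u(x)/x^\sigma$ converges. The gauge $g$ from Theorem~\ref{thm:general} has $\int_1^\infty g(y)y^{-\sigma-1}dy<\infty$, and so $g(x)=o(x^\sigma)$. Choose $n_j$ along which $S(\lceil n_jx\rceil)/n_j^\sigma\to cx^\sigma Z$, where $c>0$.

For each large $j$, give the input $n$ the new size $\max(n/n_j,1)$. These systems satisfy (A2) with $d=1$ and constant $c_0+k$, so they share the same $K$ and $x_0$. Consider the families $S(n)/n_j^\sigma$ and $c(n/n_j)^\sigma Z$. For $n\le x_0n_j$ their tail averages differ by at most $\eps_jw(\alpha)$, where $\eps_j\to0$. For larger $n$ their defects are at most $Cg(n)n_j^{-\sigma}w(\alpha)$ in absolute value. For the second family this follows from Lemma~\ref{lem:round} in the original system, with $M(y)=y^\sigma$, because $n^{\sigma-\delta'}\le n^\gamma\le g(n)$.

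Apply Theorem~\ref{thm:comp} in both directions with the gauge $\eps_jx^\gamma+Cg(n_jx)n_j^{-\sigma}$. At $\alpha=1$ it gives
\[ \sup_{n\ge n_j}\left|\frac{\E S(n)}{n^\sigma}-c\right|\le C\left(\eps_j+\frac{g(n_j)}{n_j^\sigma}+\int_{n_j}^\infty\frac{g(y)}{y^{\sigma+1}}\,dy\right)\longrightarrow0. \qedhere \]
\end{proof}

\section{Examples}\label{sec:ex}

In these examples $S(1)=1$, and an empty subproblem counts as one of size $1$. In the first two, the splits of $n$ and $n+1$ can be coupled so that $h_i(n)\le h_i(n+1)\le n$. So $S(n)$ is stochastically non-decreasing, by induction.

\paragraph{An exactly solvable recurrence}
Let $F(y)=y_1+\max(y_2,y_3)$ and $h_i(n)=\lfloor V_in\rfloor$, where a fair coin decides whether $V=(U,U,U)$ or $V=(U,U/2,0)$. The two easy estimates give $\sigma_0\approx0.789$ and $\tau\approx1.215$.

We guess that $\sigma=1$ and that $Z$ is exponential. Then $Z_2/2\eqd\min(Z_2,Z_3)$, so a fair choice between $\max(Z_2,Z_3)$ and $Z_2/2$ is again exponential. Thus $F(V_iZ_i)$ is $U$ times the sum of two independent exponentials, which is exponential. The guess is therefore correct. We obtain $\E S(n)\sim cn$ for $b(n)=\log n$, and $\E S(n)=\Theta(n\log n)$ for $b(n)=n$. In both cases
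\[ \Pr[S(n)>t\,\E S(n)]\longrightarrow e^{-t}. \]
So the exponential tail in Theorem~\ref{thm:master} cannot be improved in general.

\paragraph{Wavefronts on quadtrees}
Insert $n$ independent uniform points of the unit square into a point quadtree. Process the four quadrants of each node in the order described in the introduction, with toll $\log n$. Then $F(y)=y_1+\max(y_2,y_3)+y_4$, and for independent uniform $U_1,U_2$,
\[ V=\big(U_1U_2,\ U_1(1-U_2),\ (1-U_1)U_2,\ (1-U_1)(1-U_2)\big). \]
Given $V$ the subproblem sizes are multinomial, so (A2) holds with $\delta=1/2$. Here $\tau=1$. With $\mathrm B$ the beta function,
\[ \E F(V_i^s)=\frac4{(s+1)^2}-\frac{2\,\mathrm B(s+1,s+2)}{s+1}, \]
which exceeds $1$ at $s=0.9$. So $0.9<\sigma<1$. Because $\sigma<1$, we have $F(V_i^\sigma)>1$ near $U_1=U_2=1-\eps$ for small $\eps$. Theorem~\ref{thm:limit} gives $S(n)/n^\sigma\to cZ$ in distribution. For comparison, perfectly balanced quadrants give the exponent $\log_43\approx0.79$.

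\paragraph{Random delays}
Use the same schedule with four subproblems of size $\lceil n/2\rceil$, as in the recursive computation of edit distance. Then $\sigma=\log_23$, $Z=1$ and $\tau=2$. Suppose each call pays a random toll that is at least $1$ and has a uniformly bounded $p$th moment. By Theorem~\ref{thm:general}, the expected span remains $\Theta(n^{\log_23})$ provided that $p>2/\log_23\approx1.26$.

The threshold $\tau/\sigma$ cannot be lowered. If $p<p'<\tau/\sigma$, take independent tolls with $\Pr[B>t]=t^{-p'}$ for $t\ge1$. The largest of the $\Theta(n^2)$ tolls is then typically of order $n^{2/p'}$, which is much larger than $n^\sigma$.

\paragraph{Increasing subsequences}
The random recursive separable permutation of F\'eray and Rivera-Lopez~\cite{FR} grows from a single point. At each step a uniformly chosen point is replaced by an adjacent increasing pair with probability $\pi\in(0,1)$, and by an adjacent decreasing pair otherwise. The descendants of the first two points form two blocks, of sizes $I$ and $n-I$, with $I$ uniform on $\{1,\dots,n-1\}$. Given $I$, the blocks are independent permutations of the same kind.

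The length $S(n)$ of the longest increasing subsequence thus satisfies Equation~\ref{eq:rec} with $b=0$. The schedule is a sum with probability $\pi$ and a maximum otherwise, and $V=(U,1-U)$. By Theorem~\ref{thm:exponent}, $\sigma_0<\sigma<1$, where $\sigma_0=1-(1-\pi)2^{-\sigma_0}$. A growth step never shortens the longest increasing subsequence, and $U^\sigma+(1-U)^\sigma>1$. So Theorem~\ref{thm:limit} applies, and
\[ S(n)/n^\sigma\longrightarrow cZ \]
in distribution and with all moments, where $c>0$ and $Z$ is positive and unbounded. The study of this quantity was proposed in~\cite[\S1.3]{ABBDS}.

\section{Conclusion and Related Work}\label{sec:concl}

Under (A1)--(A4), the Akra--Bazzi formula holds for the expected span of a randomized fork-join algorithm once its characteristic equation is replaced by Equation~\ref{eq:eigen}. We have not treated an unbounded number of calls, calls that share random bits, or mutually recursive procedures with different limiting splits. We also prove no limit law when the toll dominates, when the ratios lie in a lattice, or when $F(V_i^\sigma)\le1$ almost surely.

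To our knowledge, earlier general methods for the growth of probabilistic recurrences treat sums and maxima separately. This is true of the master theorems of Roura~\cite{Roura} and Bazzi and Mitter~\cite{BM}, the tail bounds of Karp~\cite{Karp}, Tassarotti~\cite{Tas} and Sun et al.~\cite{Sun}, and the contraction method as presented by Neininger and R\"uschendorf~\cite{NR}. Zhou, Wang and Reps~\cite{ZWR} compute approximate cost distributions for a given nested cost structure.

When $F$ is a sum, Equation~\ref{eq:eigen} is the fixed-point equation of the smoothing transform. Its exponential moments were studied by R\"osler~\cite{Ros} and by Alsmeyer and Dyszewski~\cite{AD}, and our tail bound follows their approach of bounding a moment generating function inductively. In that case Theorem~\ref{thm:limit} is a relative of Nerman's theorem on general branching processes~\cite{Ner}, whose proof relies on an additive martingale and a linear renewal equation. Neither is available for a general schedule. Aldous and Bandyopadhyay~\cite{AlB} survey distributional equations that involve maxima.

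The closest results on mixed recursions concern particular models. Gutjahr and Pflug~\cite{GP} gave a lower bound on the average execution time of random series-parallel task graphs. Adhikari et al.~\cite{ABBDS} studied the sum-or-maximum recursion on a uniform binary tree, and obtained an explicit exponent and almost sure convergence. Their conclusions are stronger than ours, but their trees do not satisfy (A1)--(A2), so neither result contains the other. Khristoforov, Kleptsyn and Triestino~\cite{KKT} proved existence, uniqueness and convergence for a $(\min,+)$ analogue of Equation~\ref{eq:eigen} on hierarchical graphs. They iterate level by level with a fully supported random factor, and use a cut-off construction.

The use of convex ordering for critical paths goes back at least to Meilijson and N\'adas~\cite{MN}. The pattern of our argument, with a barrier, a comparison principle and a classification of limits, is borrowed from the theory of elliptic equations. The new ingredient is the barrier of Lemma~\ref{lem:barrier}, which controls tolls, rounding and input dependence together without any knowledge of the critical path.

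\end{document}
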